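\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\V}{\mathbb{V}\mathrm{ar}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Necessary and sufficient conditions in the central limit theorem for the directional-linear integrated squared error,\\ in fixed and growing dimension}
\author{Claude}
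\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asymptotic normality of the integrated squared error of the kernel density estimator on the product of the $q$-sphere and the line is characterized. The density need not be smooth, and $q$ may grow at any rate with the sample size $n$. For fixed $q$, vanishing bandwidths $h,g$ and any square integrable density, the standardized error is asymptotically normal if and only if $n^2h^qg\to\infty$, and a compound Poisson law appears at the boundary. For the von Mises kernel, under an integrability assumption, one explicit condition on $(n,q,h,g)$ is necessary and sufficient in all dimensions. When $q\to\infty$, stable limits of every index in $(1,2)$ occur beyond this threshold. The exact range of validity of the normal calibration of a goodness-of-fit test follows.
\end{abstract}

\section{Introduction}

The Integrated Squared Error (ISE) measures the global accuracy of a kernel density estimator, and its limit law is the basis of many tests. Central Limit Theorems (CLTs) for quadratic errors of Euclidean estimators go back to \cite{BR} and \cite{Hall}, and the spherical case is due to \cite{ZW}. For a pair formed by a direction on the $q$-sphere and a real variable, \cite{GP13} introduced an estimator with bandwidths $h$ and $g$. The CLT for its ISE is Theorem 1 of \cite{GP15}. That theorem assumes that $q$ is fixed, that $nh^qg\to\infty$, and that the density has three bounded and uniformly continuous derivatives. The first assumption is restrictive in text mining, one of the applications named in that paper, where $q$ is large.

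Each assumption has been relaxed for related statistics. \cite{GM} proved a law of the iterated logarithm for the stochastic part of the ISE on the line, for densities in $L^p$ with $p>2$. \cite{JJ} obtained normal and Poisson-type limits for triangular arrays of $U$-statistics. Their application to small inter-point distances already shows a transition when the expected number of close pairs stays bounded; see also \cite{Robins} for undersmoothed quadratic estimators. The usual criteria for $U$-statistics with varying kernels \citep{Hall,deJong}, and recent high-dimensional approximations \citep{GS,Huang,IK}, give sufficient conditions in terms of moments of order larger than two. Finally, \cite{BM} found that a Euclidean kernel estimator, evaluated at one point in dimension proportional to $\log n$, passes from normal to stable fluctuations as the bandwidth decreases. That statistic is a sum of independent terms, and the mechanism is the one known from the random energy model \citep{BKL,BBM}.

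The purpose of this paper is to replace sufficient conditions for the CLT of the ISE by necessary and sufficient ones, with no restriction on the growth of $q$. In fixed dimension, smoothness is reduced to square integrability, without which the ISE is infinite, and $nh^qg\to\infty$ is reduced to the necessary condition $n^2h^qg\to\infty$. In arbitrary dimension, the threshold is computed for the von Mises kernel and stable laws are obtained beyond it. To my knowledge, neither this threshold nor these stable limits were previously known for an ISE. The main tool is an approximation of the ISE by an infinitely divisible law in which the pairs of observations act as independent summands. Its proof combines conditional characteristic functions, in the spirit of \cite{Jak}, with the inequality of \cite{ES}. The stable limits use exponential tilting, as in the works on the random energy model, and the positive definiteness of Gegenbauer polynomials \citep{Sch}.

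Section \ref{sec:back} fixes the notation. Section \ref{sec:clt} states the limit theorems, and Section \ref{sec:gof} applies them to goodness-of-fit testing. The main proofs are in Appendix \ref{ap:main} and the technical lemmas in Appendix \ref{ap:lem}.

\section{Background}
\label{sec:back}

Let $\Omega_q$ be the unit sphere of $\R^{q+1}$, $\omega_q$ its area and $\bar\omega_q$ the uniform probability on it. The variable $U$ is one coordinate of a uniform point, with density $(\omega_{q-1}/\omega_q)(1-u^2)^{q/2-1}$. Densities and norms $\|\cdot\|_p$ on $\Omega_q\times\R$ refer to $\mu=\bar\omega_q\times dz$. Compared with surface measure, this multiplies densities and the ISE by $\omega_q$ and leaves the standardized ISE unchanged. Points are written $x=(\bx,z)$ and $y=(\by,z')$, and $R(\varphi)=\int\varphi^2$ for a function on a Euclidean space.

Given independent observations $X_i=(\bX_i,Z_i)$ with density $f$, and kernels $L$ and $K$, the estimator is
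\[
\hat f_{h,g}(x)=\frac1n\sum_{i=1}^nk(x,X_i),\quad k(x,y)=\frac{L_h(\bx^T\by)}{g}K\Big(\frac{z-z'}g\Big),\quad L_h(u)=\frac{L((1-u)/h^2)}{\E[L((1-U)/h^2)]}.
\]
Its ISE and the standardized ISE are
\[
I_n=\|\hat f_{h,g}-f\|_2^2,\qquad Y_n=\frac{I_n-\E[I_n]}{\V[I_n]^{1/2}}.
\]

A function $V(x,y)$ is called invariant if it depends only on $\bx^T\by$ and $|z-z'|$. Then $\av V=\int V(x,y)\,\mu(dy)$ does not depend on $x$. If $V\ge0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{schur}
\iint V(x,y)|\varphi_1(x)\varphi_2(y)|\,\mu(dx)\mu(dy)\le\av V\|\varphi_1\|_2\|\varphi_2\|_2.
\end{equation}
Inside expectations, omitted arguments are $X_1$ or $(X_1,X_2)$. The degenerate part of a symmetric $V$ is $\tilde V(x,y)=V(x,y)-\E[V(x,X_1)]-\E[V(y,X_1)]+\E[V]$.

Let $T$ be the integral operator with kernel $k$. It is a self-adjoint Markov operator, hence a contraction of every $L^p(\mu)$. The kernel of $T^2$ is
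\[
W(x,y)=\frac{w(\bx^T\by)}g\bar K\Big(\frac{z-z'}g\Big),\quad w(\bx^T\by)=\int L_h(\bx^T\bv)L_h(\by^T\bv)\,\bar\omega_q(d\bv),\quad\bar K=K*K.
\]
It satisfies $\av W=\E[w(U)]=1$ and $0\le W\le W_0$, where $W_0=\av{k^2}=w(1)R(K)/g$. Set
\[
N=n^2g,\qquad S_L=\E[w(U)^2]\ge1,\qquad S=\av{W^2}=S_LR(\bar K)/g.
\]
Expanding $I_n=n^{-2}\sum_{i,j}W(X_i,X_j)-2n^{-1}\sum_iTf(X_i)+\|f\|_2^2$ gives
\begin{equation}\label{dec}
\frac{n^2}2(I_n-\E[I_n])=\sum_i\beta(X_i)+\sum_{i<j}\tilde W(X_i,X_j),
\end{equation}
where $\beta$ is $(n-1)T^2f-nTf$ minus its expectation. The variance of (\ref{dec}) and the share of it due to the pairs are
\[
B_n^2=n\E[\beta^2]+\binom n2\E[\tilde W^2],\qquad\pi_n=B_n^{-2}\binom n2\E[\tilde W^2].
\]
Finally, $\cE(y)=e^{\ii y}-1-\ii y$. The letters $c,C$ denote positive constants independent of $n$, and $a_n\asymp b_n$ means $c\le a_n/b_n\le C$ for large $n$.

\section{Limit theorems for the integrated squared error}
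\label{sec:clt}

\subsection{Main result}

The dimension $q=q_n\ge1$ is an arbitrary sequence, and $f=f_n$ may depend on $n$. The conditions are the following; the last one is used only where indicated.
\begin{enumerate}[label=\textbf{A\arabic*}.,ref=\textbf{A\arabic*}]
\item\label{A1} $\epsilon_M=\sup_n\|f_n\one_{\{f_n>M\}}\|_2\to0$ as $M\to\infty$, and the laws of $Z_1$ are tight.
\item\label{A2} $L:[0,\infty)\to[0,\infty)$ is nonincreasing, and $\lambda_q(L)=\int_{\R^q}L(|\bv|^2/2)\,d\bv\in(0,\infty)$ in the dimensions considered. $K$ is a symmetric density with $R(K)<\infty$.
\item\label{A3} $h=h_n\to0$ and $g=g_n\to0$.
\item\label{A4} For some $p>2$, $\sup_n\|f_n\|_{p+1}<\infty$ and $ng^{p/2}\to0$.
\end{enumerate}

For a fixed density, \ref{A1} says only that $f\in L^2$. In general it implies $\sup_n\|f_n\|_2<\infty$. For an example in growing dimension, let $Z_1$ have a fixed bounded density, and let $\bX_1$ given $Z_1$ be von Mises--Fisher, with any mean direction and concentration at most $C\sqrt q$. Since $1\le\E[e^{tU}]\le e^{t^2/(2q+2)}$, every norm $\|f_n\|_p$, $p<\infty$, is bounded in $n$. So \ref{A1} holds, and so does \ref{A4} if $g=O(n^{-c})$.

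The criterion involves the following function, which does not depend on $f$:
\[
\Lambda_n(\eps)=S_L^{-1}\E\big[w(U)^2\one_{\{w(U)^2>\eps NS_L\}}\big].
\]

\begin{theo}[CLT for the ISE in arbitrary dimension]\label{T1}
Assume \ref{A1}--\ref{A3}.
\begin{enumerate}[label=\roman*.]
\item $\V[I_n]\sim\phi_n/n+2\E[W^2]/n^2$, where $\phi_n=4\V[(T^2f-Tf)(X_1)]$, and for every $t\in\R$,
\[
\E[e^{\ii tY_n}]=\exp\Big\{n\E[\cE(t\beta/B_n)]+\binom n2\E[\cE(tW/B_n)]\Big\}+o(1).
\]
\item $Y_n\tod\cN(0,1)$ if and only if, for every $\eps>0$, both
\begin{align}
nB_n^{-2}\E[\beta^2\one_{\{|\beta|>\eps B_n\}}]&\to0,\label{C1}\\
\pi_n\Lambda_n(\eps)&\to0.\label{C2}
\end{align}
\item Condition (\ref{C1}) holds whenever $q_n$ is bounded, or $\sup_n\|f_n\|_\infty<\infty$, or \ref{A4} holds.
\end{enumerate}
\end{theo}

The integrated variance of $\hat f_{h,g}$ is $(W_0-\|Tf\|_2^2)/n$. If it is bounded, then $w^2\le CNg$, so $\Lambda_n(\eps)=0$ for large $n$. In the cases of part \textit{iii}, bounded integrated variance therefore implies the CLT in any dimension. It is far from necessary, as the next result shows. Put $v=h^qg/\omega_q$, $\mathcal L(\bv)=L(|\bv|^2/2)/\lambda_q(L)$, and $\cW(\bv,s)=(\mathcal L*\mathcal L)(\bv)\bar K(s)$ for $(\bv,s)\in\R^{q}\times\R$.

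\begin{theo}[Fixed dimension]\label{T2}
Let $q$ and $f\in L^2(\mu)$ be fixed, and assume \ref{A2}--\ref{A3}. Then
\begin{equation}\label{var}
\V[I_n]\sim\frac{\phi_n}n+\frac{2\|f\|_2^2R(\cW)}{n^2v},
\end{equation}
and the following statements hold.
\begin{enumerate}[label=\roman*.]
\item $Y_n\tod\cN(0,1)$ if and only if $n^2h^qg\to\infty$.
\item If $n^2v\to\delta\in(0,\infty)$, then $I_n-\E[I_n]\tod\frac2\delta\sum_{(\bv,s)\in\Pi}\cW(\bv,s)-\|f\|_2^2$, where $\Pi$ is a homogeneous Poisson process on $\R^{q+1}$ with intensity $\delta\|f\|_2^2/2$.
\item If $n^2v\to0$, then $Y_n\to0$ in probability.
\end{enumerate}
\end{theo}

The three cases of Theorem 1 in \cite{GP15} correspond to the first term of (\ref{var}) being dominant, negligible, or comparable with the second. Smoothness is thus needed only to expand $\phi_n$ in powers of $h$ and $g$. The centring $\E[I_n]$ can always be replaced by $\|Tf-f\|_2^2+W_0/n$, because the difference is $O(n^{-1})$ and $n^2\V[I_n]\to\infty$.

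\subsection{Explicit threshold and stable limits for the von Mises kernel}

In this subsection $L(r)=e^{-r}$ and $a=qh^2$. Let $u_*$ be the unique root in $(0,1)$ of
\[
a^2u=2(1+u)(1-u)^2,\qquad\text{and put}\qquad\Delta_n=\frac{\log\{n^2g(1-u_*^2)^{q/2}\}}{1+u_*\sqrt q}.
\]

\begin{theo}[Threshold in all dimensions]\label{T3}
Let $L(r)=e^{-r}$ and let $q_n$ be arbitrary.
\begin{enumerate}[label=\roman*.]
\item Under \ref{A3}, $\Lambda_n(\eps)\to0$ for every $\eps>0$ if and only if $\Delta_n\to\infty$.
\item Under \ref{A1}--\ref{A4}, $Y_n\tod\cN(0,1)$ if and only if $\Delta_n\to\infty$.
\end{enumerate}
\end{theo}

The behaviour on the other side of the threshold is governed by the increasing function
\[
A(u)=\frac{u}{2(1-u^2)}\Big(a^2+a\sqrt{a^2+8(1+u)}\Big),\qquad0<u<1.
\]
Clearing the square root shows that $A(u_*)=2$.

\begin{theo}[Stable limits]\label{T4}
Let $L(r)=e^{-r}$ and assume \ref{A1}--\ref{A4}, $q\to\infty$ and $N\to\infty$. Put $r_n=(1-N^{-2/q})^{1/2}$, and suppose that $\alpha_n=A(r_n)\to\alpha\in(1,2)$. Then there are constants $b_n\asymp N^{-1}w(r_n)(r_n\sqrt q)^{-1/\alpha_n}$ such that
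\[
\frac{I_n-\E[I_n]}{b_n}\tod\mathcal S_\alpha,\qquad\E[e^{\ii t\mathcal S_\alpha}]=\exp\Big\{\int_0^\infty\cE(ty)\,y^{-1-\alpha}\,dy\Big\}.
\]
\end{theo}

Both theorems simplify when the dimension is large compared with $\log n$, for instance when $q$ is a power of $n$.

\begin{coro}\label{Co1}
Let $L(r)=e^{-r}$ and assume \ref{A1}--\ref{A4}, $N\to\infty$, $\log n=o(q)$ and $q^3h^8\log N\to\gamma\in[0,\infty]$.
\begin{enumerate}[label=\roman*.]
\item The convergence $Y_n\tod\cN(0,1)$ holds if $\gamma>2$ and fails if $\gamma<2$.
\item If $1/2<\gamma<2$, Theorem \ref{T4} applies with $\alpha=\sqrt{2\gamma}$.
\item If $0<\gamma<\infty$, then $\av{W^4}/(n^2S^2)=N^{4/\gamma-1+o(1)}$.
\end{enumerate}
\end{coro}

The ratio in \textit{iii} is the fourth-order Lyapunov ratio of the pairs, computed with the reference measure. For $2<\gamma<4$ it diverges, although the CLT holds.

The scope of these results has three limitations. Necessity refers to standardization by the exact mean and variance. Condition \ref{A1} excludes sequences with $\|f_n\|_2\to\infty$. The limit laws for $\alpha\le1$, and inside the window where $\Delta_n$ is bounded and $q\to\infty$, are not identified here.

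\section{Goodness-of-fit test in arbitrary dimension}
\label{sec:gof}

For the simple hypothesis $H_0:f=f_0$, \cite{GP15} use the statistic $R_n=\|\hat f_{h,g}-Tf_0\|_2^2$. Their Theorem 3 gives its asymptotic normality under the assumptions of their CLT. The exact range of this calibration does not depend on $f_0$.

\begin{coro}[Validity of the normal calibration]\label{Co2}
Under $H_0$ and \ref{A1}--\ref{A3},
\[
\frac{nR_n-W_0}{(2\E[W^2])^{1/2}}\tod\cN(0,1)
\]
if and only if $\Lambda_n(\eps)\to0$ for every $\eps>0$. This condition is $n^2h^qg\to\infty$ for fixed $q$. For the von Mises kernel and arbitrary $q_n$, it is $\Delta_n\to\infty$.
\end{coro}

\appendix

\section{Proofs of the main results}
\label{ap:main}

The proofs use Lemmas \ref{L1}--\ref{L6} of Appendix \ref{ap:lem}, which are proved independently of the theorems. The equivalences can be checked along subsequences, so $q$ may be assumed either constant or tending to infinity.

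\subsection{CLT for the ISE}

\begin{proof}[Proof of Theorem \ref{T1}]
\textit{Part i.} Since $\E[\tilde W^2]=\E[W^2]-2\E[(T^2f)^2]+\E[T^2f]^2$, Lemma \ref{L2} gives
\begin{equation}\label{orders}
\E[\tilde W^2]\sim\E[W^2]\asymp S\to\infty,\qquad\pi_nB_n^2\asymp n^2S.
\end{equation}
Up to a constant, $\beta=n(T^2f-Tf)-T^2f$, and $n\|T^2f\|_\infty^2=o(B_n^2)$. This gives the variance formula. The formula for the characteristic function is Lemma \ref{L1} with $\xi=\beta/B_n$ and $V=W/B_n$. Indeed, $n\E[\xi^2]\le1$, $n^2\av{V^2}\le C$ and $n\av V=n/B_n\le CS^{-1/2}$.

\textit{Part ii.} Let $\nu_n$ be $n$ times the law of $\beta/B_n$ plus $\binom n2$ times the law of $W/B_n$. The exponent in part \textit{i} is $\int\cE(ty)\,\nu_n(dy)$, and $\int y^2\,d\nu_n\to1$. If $\int_{|y|>\eps}y^2\,d\nu_n\to0$ for all $\eps$, the bound $|\cE(y)+y^2/2|\le\min(|y|^3,y^2)$ gives the CLT. Conversely, under the CLT, taking moduli at $t=1$ gives $\int(\cos y-1+y^2/2)\,d\nu_n\to0$. The integrand is nonnegative, and at least $c_\eps y^2$ for $|y|>\eps$. Hence the CLT is equivalent to (\ref{C1}) together with
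\begin{equation}\label{star}
n^2B_n^{-2}\E[W^2\one_{\{W>\eps B_n\}}]\to0\quad\text{for every }\eps>0.
\end{equation}

It remains to show that (\ref{star}) and (\ref{C2}) are equivalent, and $\pi_n$ may be assumed to converge. If $\pi_n\to0$, both hold by (\ref{orders}). Otherwise $B_n^2\asymp n^2S\asymp NS_L/g^2$. As $\bar K$ is bounded, $W>\eps B_n$ implies $w^2>c\eps^2NS_L$. By (\ref{schur}), the left side of (\ref{star}) is then at most $C\Lambda_n(c\eps^2)$, so (\ref{C2}) implies (\ref{star}).

Now assume (\ref{star}), and first let $q$ be constant. For every $\eps$,
\[
cS\le\E[W^2]\le\eps B_n\E[W]+o(S),\qquad\E[W]\le\|f\|_2^2.
\]
Thus $S=o(B_n)$, that is, $S=o(n^2)$. Lemma \ref{L3} gives $n^2v\to\infty$ and $\Lambda_n(\eps)\to0$.

Next let $q\to\infty$, and put $J=\{u:w(u)^2>\eps NS_L\}$. If $\bx^T\by\in J$ and $\bar K((z-z')/g)>\delta$, then $W>c\delta\sqrt\eps B_n$. By (\ref{schur}), the set where $\bar K((z-z')/g)\le\delta$ contributes at most $C\delta S$ to $\E[W^2]$. Letting $n\to\infty$ and then $\delta\to0$ yields $\E[W^2\one_J(\bX_1^T\bX_2)]=o(S)$. On the other hand, by Lemma \ref{L2}.\textit{ii}--\textit{iii} and the symmetry of $U$,
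\[
\E[W^2\one_J(\bX_1^T\bX_2)]=g^{-1}\E[(w^2\one_J\bar\rho)(U)]\ge cg^{-1}\E[(w^2\one_J)(U)\one_{\{U\ge0\}}]\ge cS\Lambda_n(\eps).
\]
So $\Lambda_n(\eps)\to0$.

\textit{Part iii.} If $\sup_n\|f_n\|_\infty<\infty$, then $\|Tf\|_\infty=o(S^{1/2})$. The same holds for constant $q$, by Lemma \ref{L2}.\textit{iv} and the relation $W_0\asymp S$ of Lemma \ref{L3}. In both cases $\|\beta\|_\infty\le2n\|Tf\|_\infty=o(B_n)$, which gives (\ref{C1}). Under \ref{A4}, H\"older's inequality gives
\begin{equation}\label{betap}
\E[|\beta|^p]\le Cn^p\|f\|_{p+1}^{p+1}\le Cn^p.
\end{equation}
Since $B_n\ge cng^{-1/2}$, it follows that $n\E[|\beta/B_n|^p]\le Cng^{p/2}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Formula (\ref{var}) follows from Theorem \ref{T1}.\textit{i} and Lemma \ref{L3}.\textit{i} with $\psi(y)=y^2$. Part \textit{i} follows from Theorem \ref{T1} and Lemma \ref{L3}.\textit{ii}--\textit{iii}. In the other two parts $\pi_n\to1$, so the first sum in (\ref{dec}) is $o_{\mathbb P}(B_n)$.

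In part \textit{ii}, $B_n\asymp n^2$. With $V=2vW/\delta$,
\[
I_n-\E[I_n]=\frac{\delta}{n^2v}\sum_{i<j}\tilde V(X_i,X_j)+o_{\mathbb P}(1).
\]
Here $n^2\av{V^2}=O(1)$ and $n\av V\to0$, so Lemma \ref{L1} applies with $\xi=0$. By Lemma \ref{L3}.\textit{i},
\[
\binom n2\E[\cE(tV)]\to\frac\delta2\|f\|_2^2\int_{\R^{q+1}}\cE(2t\cW/\delta),
\]
which is the exponent of the stated centred Poisson sum.

In part \textit{iii}, $\E|\sum_{i<j}\tilde W(X_i,X_j)|\le2n^2\E[W]=O(n^2)$. This is $o(B_n)$, because $B_n\ge cnv^{-1/2}$.
\end{proof}

\subsection{The von Mises kernel}

The notation is that of Lemma \ref{L4}, and $D_*=-\frac q2\log(1-u_*^2)\ge qu_*^2/2$. The numerator of $\Delta_n$ is $\log N-D_*$.

\begin{proof}[Proof of Theorem \ref{T3}]
If $q$ is constant, then $a\to0$ and $1-u_*^2\sim qh^2$. So $\Delta_n\to\infty$ means $n^2v\to\infty$, and both parts follow from Lemma \ref{L3} and Theorem \ref{T1}. Assume from now on that $q\to\infty$.

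\textit{Part i.} By Lemma \ref{L4} with $\theta=2$, $\log S_L=2\ell(u_2)-D_*+O(1)$ and $\tau\asymp u_*\sqrt q$. Therefore
\[
\Lambda_n(\eps)=\Q_2\big\{2\tau\zeta(U)>\log N-D_*+\log\eps+O(1)\big\},
\]
where the $O(1)$ term is deterministic and free of $\eps$, and $\zeta(U)\tod\cN(0,1)$ under $\Q_2$. If $\Delta_n\to\infty$, this probability tends to zero. If $\Delta_n\le C$ along a subsequence, the threshold is at most $C'(1+\tau)+\log\eps$. For $\eps=e^{-C'}$, it follows that $\Lambda_n(\eps)\ge\Q_2\{\zeta(U)>C'/2\}$, which has a positive limit.

\textit{Part ii.} Sufficiency follows from part \textit{i} and Theorem \ref{T1}. For necessity, suppose that $\Delta_n\le C$ along a subsequence. It is enough to show that $\pi_n\to1$ along it, since (\ref{C2}) then fails. The bound on $\Delta_n$ gives $\log N\le D_*+C(1+\sqrt{D_*})$. Either $D_*\ge\log N$ or $D_*<\log N\le2\log n$, and in both cases $D_*\ge\log N-C\sqrt{\log n}$. Lemma \ref{L4}.\textit{iii} gives $2\log S_L\ge D_*-C$, whence
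\[
2\log S\ge2\log n+\log(1/g)-C\sqrt{\log n}.
\]
By \ref{A4}, $\log(1/g)\ge(2/p)\log n$ for large $n$, so $n=o(S)$. By (\ref{betap}), $n\E[\beta^2]\le Cn^3=o(n^2S)$, and $\pi_n\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Write $r=r_n$ and take $\theta=\vartheta(r)$ in Lemma \ref{L4}. Then $\theta=\alpha_n+O(1/q)\to\alpha$, $u_\theta=r$ and $D_\theta=\log N$. Also $\tau^2\asymp qr^2\asymp\min(q,\log N)\to\infty$. Define $d$ by $d^\theta=N\E[w(U)^\theta]/\tau$. Lemma \ref{L4}.\textit{iii} gives
\[
d\asymp w(r)\tau^{-1/\theta},\qquad\log d\ge\frac{2\theta-1}{\theta^2}\log N-O(\log\log N).
\]
Since $(2\alpha-1)/\alpha^2>3/4$, it follows that $d\ge N^{3/4}$ for large $n$.

Multiply (\ref{dec}) by $g/d$, and put $V=gW/d$. By (\ref{betap}), the first sum now has variance at most $Cn^3g^2/d^2\le Cg^{1/2}$. Hence
\begin{equation}\label{red}
\frac N{2d}(I_n-\E[I_n])=\sum_{i<j}\tilde V(X_i,X_j)+o_{\mathbb P}(1),\qquad n\av V=\frac{ng}d\to0.
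\end{equation}
Next, $\log(w/d)=\tau(\zeta-\delta_n)$, where $\delta_n=(\log d-\ell(r))/\tau\to0$. Changing the measure to $\Q_\theta$ gives, for $\psi\ge0$,
\begin{equation}\label{levy}
N\E[\psi(w(U)/d)]=\int_0^\infty\psi(y)\,y^{-1-\theta}\varphi_n(\delta_n+\tau^{-1}\log y)\,dy.
\end{equation}
As $\varphi_n\le C$ and $\int\bar K^\theta\le C$, this yields
\[
n^2\av{V^2\one_{\{V\le M\}}}\le CM^{2-\theta},\qquad n^2\av{V\one_{\{V>M\}}}\le CM^{1-\theta}.
\]
So Lemma \ref{L1} applies to $V\one_{\{V\le M\}}$. By (\ref{schur}) and $|\cE(y)|\le2|y|$, removing the truncation changes the sum by $O(M^{1-\theta})$ in $L^1$, and the exponent by the same order. Letting $n\to\infty$ and then $M\to\infty$, the characteristic function of the sum in (\ref{red}) is $\exp\{\binom n2\E[\cE(tV)]\}+o(1)$.

Let $u(y)$ solve $w(u)=d\cdot y$, for $y$ in the range of $w/d$. By Lemma \ref{L2}.\textit{i} and (\ref{levy}),
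\[
\binom n2\E[\cE(tV)]=\frac{n-1}{2n}\int_\R\int_0^\infty\cE(t\bar K(s)y)\,\rho(u(y),gs)\,y^{-1-\theta}\varphi_n(\delta_n+\tau^{-1}\log y)\,dy\,ds.
\]
For fixed $y$, Lemma \ref{L4}.\textit{ii} gives $|u(y)-r|=O((1-r)/\sqrt q)$. This is $o(\min(r,1-r))$, because $r\sqrt q\to\infty$. By Lemmas \ref{L2}.\textit{i} and \ref{L6}.\textit{ii}, $\sup_s|\rho(u(y),s)-\rho(r,s)|\to0$. The factor $\varphi_n$ tends to $(2\pi)^{-1/2}$. For fixed $1<\alpha'<\alpha<\alpha''<2$, the integrand is dominated by the integrable function $C\bar K(s)\min(y^{1-\alpha''},y^{-\alpha'})$. Dominated convergence and a rescaling of $y$ give
\[
\binom n2\E[\cE(tV)]=\chi_n\int_0^\infty\cE(ty)y^{-1-\alpha}\,dy+o(1),\qquad\chi_n=\frac1{\sqrt{8\pi}}\int\bar K(s)^\alpha\rho(r,gs)\,ds.
\]
Here $\chi_n\le C$. Also $\bar K^\alpha\ge c\bar K^2$, so $\chi_n\ge c\bar\rho(r)\ge c$ by Lemma \ref{L2}.\textit{ii}. Passing to subsequences along which $\chi_n$ converges proves the theorem with $b_n=2d\chi_n^{1/\alpha}/N$. This has the stated order because $(1/\theta-1/\alpha_n)\log\tau\to0$.
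\end{proof}

\begin{proof}[Proof of Corollary \ref{Co1}]
Note that $q^3h^8=a^4/q$. Along a subsequence where $a$ is bounded, $\gamma=0$ and $u_*\ge c$, so $D_*\ge cq$ and eventually $\Delta_n<0$. If $a\to\infty$, then $u_*\sim2/a^2$ and $D_*/\log N\to2/\gamma$. Since $u_*\sqrt q\le\sqrt{2D_*}$, $\Delta_n\to\infty$ if $\gamma>2$, and eventually $\Delta_n<0$ if $\gamma<2$. This proves \textit{i}.

If $0<\gamma<\infty$, then $a\to\infty$, and $A(u)\sim a^2u$ when $u\to0$. Since $r_n^2\sim2q^{-1}\log N$, part \textit{ii} follows. Likewise $u_t\sim t/a^2$ and $D_t\sim t^2(\log N)/(2\gamma)$, uniformly for $t\in[1,4]$. Lemma \ref{L4}.\textit{iii} gives $\log\E[w(U)^\theta]\sim\theta(\theta-1)(\log N)/(2\gamma)$ for $\theta=2,4$. Part \textit{iii} follows from $\av{W^4}/(n^2S^2)\asymp\E[w(U)^4]/(NS_L^2)$.
\end{proof}

\subsection{Goodness-of-fit test}

\begin{proof}[Proof of Corollary \ref{Co2}]
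Decomposition (\ref{dec}) holds for $R_n$, with $\beta$ the centred version of $-T^2f$. The proofs of the characteristic function formula and of part \textit{ii} of Theorem \ref{T1} do not use the form of $\beta$. Now $n\E[\beta^2]=o(nS)$, so $\pi_n\to1$, (\ref{C1}) holds, and $\V[nR_n]\sim2\E[W^2]\to\infty$. Also $\E[nR_n]=W_0-\|Tf\|_2^2=W_0+O(1)$. The last two assertions follow from Lemma \ref{L3} and Theorem \ref{T3}.\textit{i}.
\end{proof}

\section{Technical lemmas}
\label{ap:lem}

\subsection{CLT for the ISE}

\begin{lem}\label{L1}
Assume \ref{A1}. Let $\xi=\xi_n$ be real with $\E[\xi]=0$, and let $V=V_n\ge0$ be invariant. If $n\E[\xi^2]=O(1)$, $n^2\av{V^2}=O(1)$ and $n\av V\to0$, then for every $t$,
\[
\E\Big[\exp\Big\{\ii t\sum_i\xi(X_i)+\ii t\sum_{i<j}\tilde V(X_i,X_j)\Big\}\Big]=\exp\Big\{n\E[\cE(t\xi)]+\binom n2\E[\cE(tV)]\Big\}+o(1).
\]
\end{lem}

\begin{proof}
Let $V_M(x,y)=V(x,y)\one_{\{f(x)\le M,\,f(y)\le M\}}$. By (\ref{schur}), $n^2\E[(V-V_M)^2]\le C\epsilon_M$. The map $V\mapsto\tilde V$ is an orthogonal projection, and distinct summands are uncorrelated. So replacing $V$ by $V_M$ changes the left side by at most $C\epsilon_M^{1/2}$.

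For all $x$ and $j=1,2$, $\E[V_M(x,X_1)^j]\le M\av{V^j}$. In particular $|\tilde V_M-V_M|\le2M\av V=o(1/n)$. For fixed $M$, Lemma \ref{L5} therefore applies to $t\xi$ and $t\tilde V_M$, with $H$ bounded and $\delta\to0$. The modified left side equals
\[
(1+\E[\cE(t\xi)])^n(1+\E[\cE(t\tilde V_M)])^{\binom n2}+o(1)=\exp\Big\{n\E[\cE(t\xi)]+\binom n2\E[\cE(t\tilde V_M)]\Big\}+o(1),
\]
because the two expectations are $O(n^{-1})$ and $O(n^{-2})$. Finally, $|\cE(y)-\cE(y')|\le|y-y'|(|y|+|y'|)$ and the Cauchy--Schwarz inequality give $n^2\E|\cE(t\tilde V_M)-\cE(tV)|\le C\epsilon_M^{1/2}+o(1)$, with $C$ free of $M$. All exponents have nonpositive real part. Let $n\to\infty$ and then $M\to\infty$.
\end{proof}

Let $P_l$ be the Gegenbauer polynomial of degree $l$ for $\Omega_q$, normalized so that $|P_l|\le P_l(1)=1$ on $[-1,1]$. By the Funk--Hecke formula, the operator on $L^2(\bar\omega_q)$ with bounded kernel $\psi(\bx^T\by)$ multiplies spherical harmonics of degree $l$ by $\E[\psi(U)P_l(U)]$.

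\begin{lem}\label{L2}
Assume \ref{A1}--\ref{A3}.
\begin{enumerate}[label=\roman*.]
\item With respect to the law of $U$ times Lebesgue measure, $(\bX_1^T\bX_2,Z_1-Z_2)$ has a continuous density $\rho(u,s)=\sum_{l\ge0}c_l(s)P_l(u)$, with $\sum_l|c_l(s)|\le\|f\|_2^2$.
\item The function $\bar\rho(u)=\int\bar K(s)^2\rho(u,gs)\,ds$ satisfies $\bar\rho\ge c-C/q$ on $[0,1]$. Moreover, $\E[W^2]\asymp S$.
\item $w(u)\ge w(-u)$ for $u\in[0,1]$.
\item $\|T^2f\|_\infty=o(S^{1/2})$ and $\|Tf\|_\infty=o(W_0^{1/2})$.
\end{enumerate}
\end{lem}

\begin{proof}
\textit{i.} Let $f^{(l)}(\cdot,z)$ be the harmonic component of degree $l$ of $f(\cdot,z)$, and put $c_l(s)=\int f^{(l)}(\bx,z)f^{(l)}(\bx,z-s)\,d\mu$. These functions are continuous and $|c_l|\le\|f^{(l)}\|_2^2$, so the series converges uniformly. The Funk--Hecke formula, applied to product test functions, identifies its sum as the density.

\textit{ii.} Write $\bar\rho=\sum_l\bar c_lP_l$, where $\bar c_l=\int\bar K(s)^2c_l(gs)\,ds$. The kernels $\bar K(z-z')$ and $w(\bx^T\by)$ are Gram kernels, so their squares are positive semidefinite. Hence $\bar c_l\ge0$ and $\E[w(U)^2P_l(U)]\ge0$. Also $\sum_l\bar c_l\le C$.

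The function $\bar K$ is continuous and positive at $0$, so $\bar K\ge c$ on some $[-c_0,c_0]$. By tightness, a fixed interval contains $Z_1$ with probability at least $1/2$. Splitting it into $O(1/g)$ cells of length $c_0g$, the Cauchy--Schwarz inequality gives $\mathbb P\{|Z_1-Z_2|\le c_0g\}\ge cg$. Thus $\bar c_0=g^{-1}\E[\bar K((Z_1-Z_2)/g)^2]\ge c$. Lemma \ref{L6}.\textit{i} now gives the bound on $\bar\rho$. Furthermore,
\[
\E[W^2]=g^{-1}\sum_l\bar c_l\,\E[w(U)^2P_l(U)]\ge\bar c_0S_L/g\ge cS,
\]
and the upper bound is (\ref{schur}).

\textit{iii.} Let $\bx^T\by=u\ge0$. Pairing $\bv$ with its reflection $\bv-2(\by^T\bv)\by$ gives
\[
w(u)-w(-u)=\int_{\by^T\bv>0}\{L_h(\bx^T\bv)-L_h(\bx^T\bv-2u\,\by^T\bv)\}\{L_h(\by^T\bv)-L_h(-\by^T\bv)\}\,\bar\omega_q(d\bv).
\]
Both factors are nonnegative, since $L_h$ is nondecreasing.

\textit{iv.} Splitting $f$ at level $M$ gives $T^2f\le M+\epsilon_MS^{1/2}$ and $Tf\le M+\epsilon_MW_0^{1/2}$. It remains to note that $W_0\ge S\ge R(\bar K)/g\to\infty$.
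\end{proof}

\begin{lem}\label{L3}
Assume \ref{A1}--\ref{A3} with $q$ constant.
\begin{enumerate}[label=\roman*.]
\item $W_0\asymp S\asymp1/v$. If $f$ is fixed and $\psi:[0,\infty)\to\mathbb C$ is continuous with $\psi(y)=O(y)$ at $0$, then $v^{-1}\E[\psi(vW)]\to\|f\|_2^2\int\psi(\cW)$.
\item If $n^2v\to\infty$, then for each $\eps>0$, $\Lambda_n(\eps)=0$ for large $n$.
\item If $n^2v=O(1)$, then $\pi_n\to1$ and $\liminf\Lambda_n(\eps)>0$ for some $\eps>0$.
\end{enumerate}
\end{lem}

\begin{proof}
\textit{i.} Fix $x$, and use the normal coordinates $\by(\bv)=\exp_\bx(h\bv)$, $|\bv|<\pi/h$, and $z'=z+gs$. Then $\mu(dy)=vJ_h(\bv)\,d\bv\,ds$, where $0\le J_h\le1$ and $J_h\to1$ pointwise. Also
\[
h^{-2}\{1-\by(\bv)^T\by(\bv')\}\to|\bv-\bv'|^2/2,\qquad h^{-2}\{1-\bx^T\by(\bv')\}\ge2|\bv'|^2/\pi^2.
\]
The monotone function $L$ has at most countably many discontinuities. Apply dominated convergence to the integrals defining $L_h$ and $w$, with a multiple of $L(2|\bv'|^2/\pi^2)$ as dominating function. It follows that $vW\to\cW$ pointwise in $(\bv,s)$, and in particular $vW_0\to\cW(\mathbf 0,0)>0$. Both $vWJ_h$ and $\cW$ are probability densities, so $vWJ_h\to\cW$ in $L^1$. The invariant kernel $G=v^{-1}\psi(vW)$ satisfies $|G|\le CW$, and therefore $\av G\to\int\psi(\cW)$. The choice $\psi(y)=y^2$ gives $vS\to R(\cW)$. By symmetry,
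\[
\big|\|f\|_2^2\av G-\E[G]\big|=\frac12\Big|\iint G(x,y)\{f(x)-f(y)\}^2\,\mu(dx)\mu(dy)\Big|\le C\int f(f-T^2f)\,d\mu.
\]
The right side tends to zero if $f$ is continuous with compact support, since $W(x,\cdot)$ concentrates at $x$. As $T$ is a contraction, it tends to zero for every fixed $f\in L^2$.

\textit{ii.} By \textit{i}, $w(1)\asymp S_L\asymp h^{-q}$. So $w^2\le w(1)^2=o(NS_L)$.

\textit{iii.} From $\E[w(U)]=1$ one gets $1-\Lambda_n(\eps)\le(\eps N/S_L)^{1/2}\le C\sqrt\eps$. By Lemma \ref{L2}.\textit{iv},
\[
n\E[\beta^2]\le4n^3\|Tf\|_\infty\|f\|_2^2=o(n^3S^{1/2})=o(n^2S),
\]
since $n^2=O(S)$. Lemma \ref{L2} also gives $\E[\tilde W^2]\asymp S$, so $\pi_n\to1$.
\end{proof}

\subsection{The von Mises kernel}

\begin{lem}\label{L4}
Let $L(r)=e^{-r}$, $q\to\infty$ and $\ell=\log w$. Then $\ell'>0$, and $\vartheta(u)=qu/\{(1-u^2)\ell'(u)\}$ is an increasing bijection from $(0,1)$ to $(0,\infty)$. Put $u_\theta=\vartheta^{-1}(\theta)$ and $D_\theta=-\frac q2\log(1-u_\theta^2)$. Let $\Q_\theta$ be the law with density $w^\theta/\E[w(U)^\theta]$ relative to the law of $U$. For any sequences $h>0$ and $\theta\in[1,4]$, the following hold.
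\begin{enumerate}[label=\roman*.]
\item $\vartheta/A=1+O(1/q)$ uniformly on $(0,1)$. Moreover, $u_2\sim u_*$ and $D_2=D_*+O(1)$.
\item There is $\tau\asymp u_\theta\sqrt q$ with the following properties, where $\zeta(u)=\{\ell(u)-\ell(u_\theta)\}/\tau$. The density $\varphi_n$ of $\zeta(U)$ under $\Q_\theta$ is uniformly bounded for large $n$, and converges locally uniformly to the standard normal density. If $\zeta(u)=O(1)$, then $|u-u_\theta|=O((1-u_\theta)/\sqrt q)$.
\item $\log\E[w(U)^\theta]=\theta\ell(u_\theta)-D_\theta+O(1)=\theta\int_1^\theta D_tt^{-2}\,dt+O(1)\ge(1-1/\theta)D_\theta-C$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\kappa=h^{-2}$ and $\nu=(q-1)/2$. Let $\mathcal I_\nu$ be the modified Bessel function, and $j_{\nu,k}$ the positive zeros of the Bessel function $J_\nu$. The product formula for $J_\nu$ \citep[10.21.15]{DLMF} gives
\[
\mathcal M(t)=\E[e^{tU}]=\Gamma(\nu+1)(2/t)^\nu\mathcal I_\nu(t)=\prod_{k\ge1}(1+t^2/j_{\nu,k}^2).
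\]
Since $w(u)=\mathcal M(t)/\mathcal M(\kappa)^2$ with $t=\kappa\sqrt{2+2u}$,
\begin{equation}\label{ell}
\ell'(u)=\frac{\kappa^2\mathcal I_{\nu+1}(t)}{t\,\mathcal I_\nu(t)}=\sum_{k\ge1}\frac1{u+m_k},\qquad m_k=1+\frac{j_{\nu,k}^2}{2\kappa^2}>1.
\end{equation}
So $\ell'$ is positive and decreasing, which proves the claim on $\vartheta$.

\textit{i.} The bounds of \cite{Amos} give, for $t>0$ and $\nu\ge0$,
\[
\nu+\sqrt{t^2+\nu^2}\le\frac{t\,\mathcal I_\nu(t)}{\mathcal I_{\nu+1}(t)}\le\nu+1+\sqrt{t^2+(\nu+1)^2}.
\]
The middle term thus differs by at most $1$ from $q/2+\sqrt{t^2+q^2/4}\ge q$. Substitution in (\ref{ell}) gives $|\vartheta/A-1|\le1/q$, and so $\log A(u_2)-\log A(u_*)=O(1/q)$. Now $\log A$ is the sum of $\log u$, of $-\log(1-u^2)$ and of a third increasing function. Each of them therefore changes by $O(1/q)$ between $u_*$ and $u_2$.

\textit{ii.} The function $F(u)=\theta\ell(u)+\frac q2\log(1-u^2)$ has its maximum at $u_\theta$, and
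\[
-F''(u)=\theta\sum_k(u+m_k)^{-2}+\frac q2\{(1-u)^{-2}+(1+u)^{-2}\}.
\]
At $u_\theta$, the first term is at most $\theta\ell'(u_\theta)=qu_\theta/(1-u_\theta^2)$. Hence
\[
\varsigma=|F''(u_\theta)|^{-1/2}\asymp(1-u_\theta)/\sqrt q,\qquad\tau=\varsigma\ell'(u_\theta)\asymp u_\theta\sqrt q.
\]
All the poles $\pm1$ and $-m_k$ lie at distance at least $1-u_\theta$ from $u_\theta$, and $\varsigma=o(1-u_\theta)$. Comparing the sums term by term gives, locally uniformly in $y$,
\begin{equation}\label{ratio}
F''(u_\theta+\varsigma y)/F''(u_\theta)\to1,\qquad\ell'(u_\theta+\varsigma y)/\ell'(u_\theta)\to1.
\end{equation}
Under $\Q_\theta$, the density of $(U-u_\theta)/\varsigma$ is proportional to $e^{G_n(y)}$, where
\[
G_n(y)=F(u_\theta+\varsigma y)-F(u_\theta)-\log\frac{1-(u_\theta+\varsigma y)^2}{1-u_\theta^2}.
\]
For $q\ge2$, $G_n$ is concave. Also $G_n(0)=0$, and $G_n(y)\to-y^2/2$ locally uniformly. Hence $G_n(y)\le1-|y|/4$ for large $n$, and $\int e^{G_n}\to\sqrt{2\pi}$. The normalized density is thus uniformly bounded and converges locally uniformly to the normal one. The map $y\mapsto\zeta(u_\theta+\varsigma y)$ vanishes at $0$. Its derivative is the second ratio in (\ref{ratio}), which by (\ref{ell}) is everywhere at least $1/2$. A change of variables proves \textit{ii}.

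\textit{iii.} Put $\Psi(\theta)=F(u_\theta)=\theta\ell(u_\theta)-D_\theta$. Since $\omega_{q-1}/\omega_q\asymp\sqrt q$,
\[
\E[w(U)^\theta]=\frac{\omega_{q-1}}{\omega_q}\,\frac{\varsigma\,e^{\Psi(\theta)}}{1-u_\theta^2}\int e^{G_n}\asymp e^{\Psi(\theta)}.
\]
This is the first equality, and $\theta=1$ gives $\Psi(1)=O(1)$. As $F'(u_\theta)=0$, one has $\Psi'(\theta)=\ell(u_\theta)$ and $(\Psi(\theta)/\theta)'=D_\theta/\theta^2$. Integration gives the second equality. Finally, with $x=u_\theta^2$,
\[
\frac{D_\theta}{\theta^2}=\frac{\ell'(u_\theta)^2}{2q}\cdot\frac{-(1-x)^2\log(1-x)}x=\frac{\ell'(u_\theta)^2}{2q}\,(1-x)\Big(1-\sum_{k\ge1}\frac{x^k}{k(k+1)}\Big).
\]
Each of the three factors is positive and decreasing in $\theta$. So the integral is at least $(\theta-1)D_\theta/\theta^2$.
\end{proof}

\subsection{General purpose lemmas}

\begin{lem}\label{L5}
Let $X_1,\ldots,X_n$ be independent with law $P$ on any measurable space. Let $\xi(x)$ and $\eta(x,y)=\eta(y,x)$ be real, with $\E[\xi]=0$ and $n\E[\xi^2]\le H$. Suppose that, for all $x$,
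\[
\E[\eta(x,X_1)]=0,\qquad n^2\E[\eta(x,X_1)^2]\le H,\qquad n\E|\eta(x,X_1)|\le\delta.
\]
Put $\Sigma_m=\sum_{i\le m}\xi(X_i)+\sum_{i<j\le m}\eta(X_i,X_j)$. Then, with an absolute constant $C$,
\[
\Big|\E[e^{\ii\Sigma_n}]-\E[e^{\ii\xi}]^n\,\E[e^{\ii\eta}]^{\binom n2}\Big|\le\delta\sqrt{2H}+C(1+H)^2n^{-1/2}.
\]
\end{lem}

\begin{proof}
For $0\le m<n$, let $\zeta_m(x)=\xi(x)+\sum_{j\le m}\eta(x,X_j)$ and $\Gamma_m=\int e^{\ii\zeta_m}\,dP$. Then $|\Gamma_m|\le1$ and $\E[e^{\ii\Sigma_{m+1}}]=\E[e^{\ii\Sigma_m}\Gamma_m]$. By induction,
\begin{equation}\label{tele}
\Big|\E[e^{\ii\Sigma_n}]-\prod_{m<n}\E[\Gamma_m]\Big|\le\sum_{m<n}\V[\Gamma_m]^{1/2}.
\end{equation}
Put $\psi=e^{\ii\eta}-1$ and $\bar\psi(x)=\E[\psi(x,X_1)]$, so that $|\psi|\le|\eta|$ and $|\bar\psi|\le H/(2n^2)$. For $m\ge1$,
\[
\Gamma_m-\Gamma_{m-1}=\bar\psi(X_m)+\int(e^{\ii\zeta_{m-1}(x)}-1)\,\psi(x,X_m)\,P(dx).
\]
By Schur's test, the operator with kernel $\psi$ has norm at most $\delta/n$ on $L^2(P)$. The function $\zeta_{m-1}$ is independent of $X_m$, and $\E\int\zeta_{m-1}^2\,dP\le2H/n$ by orthogonality. Since $\Gamma_m$ is symmetric in $X_1,\ldots,X_m$ and $\Gamma_{m-1}$ does not involve $X_m$, the Efron--Stein inequality gives
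\[
\V[\Gamma_m]^{1/2}\le\big(m\,\E|\Gamma_m-\Gamma_{m-1}|^2\big)^{1/2}\le\sqrt n\Big(\frac H{2n^2}+\frac\delta n\sqrt{\frac{2H}n}\Big).
\]
So the right side of (\ref{tele}) is at most $H/(2\sqrt n)+\delta\sqrt{2H}$.

Next, $\E[\Gamma_m]=\E[e^{\ii\xi}(1+\bar\psi)^m]$. If $|1+z|\le1$, then $|(1+z)^m-1-mz|\le m^2|z|^2/2$. Applying this with $z=\bar\psi$ and $z=\E[\bar\psi]$ gives
\[
\big|\E[\Gamma_m]-\E[e^{\ii\xi}]\E[e^{\ii\eta}]^m\big|\le\frac{H^2}{4n^2}+m\big|\E[(e^{\ii\xi}-1)(\bar\psi-\E[\bar\psi])]\big|\le\frac{H^2}{4n^2}+\frac{H^{3/2}}{n^{3/2}}.
\]
All the factors have modulus at most one, so summing over $m$ completes the proof.
\end{proof}

\begin{lem}\label{L6}
The polynomials $P_l$ have the following properties.
\begin{enumerate}[label=\roman*.]
\item $P_l(u)\ge-1/q$ for all $l$ and all $u\in[0,1]$.
\item If $q\to\infty$, $u\in(0,1)$ and $|u'-u|=o(\min(u,1-u))$, then $\sup_l|P_l(u')-P_l(u)|\to0$.
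\end{enumerate}
\end{lem}

\begin{proof}
A positive semidefinite matrix with unit diagonal and order at most $q+1$ is the Gram matrix of points of $\Omega_q$. It remains positive semidefinite when $P_l$ is applied to each entry \citep{Sch}. Take the matrix of order $q+1$ whose off-diagonal entries all equal $u$. Summing the transformed entries gives $1+qP_l(u)\ge0$, which is \textit{i}.

For \textit{ii}, let $j=\lfloor(q+1)/4\rfloor$ and $0\le x-\delta\le x+\delta\le1$. The circulant matrix $\mathbf C$ with first row $(x+\delta,x,x-\delta,x)$ has eigenvalues $4x,2\delta,0,2\delta$. Hence $(1-x-\delta)\mathbf I_{4j}+\mathbf C\otimes\one_j\one_j^T$ is positive semidefinite with unit diagonal. Apply $P_l$ to its entries, and evaluate the quadratic form at $(1,-1,1,-1)^T\otimes\one_j$. This gives
\[
P_l(x+\delta)-2P_l(x)+P_l(x-\delta)\ge-\{1-P_l(x+\delta)\}/j\ge-2/j.
\]
Now let $\delta=u'-u$, of either sign, and choose integers $J\to\infty$ with $J|\delta|\le\min(u,1-u)$ and $J=o(q)$. The increments $d_k=P_l(u+(k+1)\delta)-P_l(u+k\delta)$ satisfy $d_k\ge d_{k-1}-2/j$ for $|k|<J$. Therefore
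\[
2\ge\sum_{k=0}^{J-1}d_k\ge Jd_0-J^2/j,\qquad-2\le\sum_{k=0}^{J-1}d_{-k}\le Jd_0+J^2/j.
\]
So $|P_l(u')-P_l(u)|=|d_0|\le2/J+J/j\to0$, uniformly in $l$.
\end{proof}

\end{document}
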